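\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sys}{\mathcal{S}}

\title{On the Existence of Optimal Weights in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training loss of a sparse network may have no minimizer, in which case every minimizing sequence of weights diverges.
Le, Riccietti and Gribonval asked whether the masks that always admit a minimizer can be recognized efficiently, for linear networks and for ReLU networks.
In this paper we answer the first question at every depth and the second for one hidden layer.
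First, we consider linear networks. We prove that deciding whether the matrix products with prescribed supports form a closed set is $\AER$-complete, already for two factors. In particular, the problem is both NP-hard and coNP-hard.
Second, we show that a one-hidden-layer ReLU network has a minimizer on every finite dataset if and only if its final layer is a disjoint union of stars, which can be checked in linear time.
The hardness proof turns overlapping connections, like those with which Lin, Sun and Zhang built a spurious valley, into logic gates.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A sparse network is usually trained under a fixed mask, obtained by pruning or chosen by design. Before asking whether an algorithm finds optimal weights, one may ask whether such weights exist. They need not. With a lower triangular final layer and an upper triangular first layer, a linear network approximates every square matrix, but represents only those that have an LU factorization. On the remaining targets the loss tends to zero only if the weights diverge.

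\citet{le2023optimum} studied this phenomenon systematically. For a linear network, every target has a best approximation exactly when the set of products allowed by the mask is closed. They showed that closedness is decidable in doubly exponential time, and gave a polynomial-time test that detects some non-closed masks. They left open whether closedness can be decided in polynomial time, and posed the same question for ReLU networks on finite datasets \cite[Section 3.3]{le2023optimum}.

The input of these problems is a mask alone. It contains no numbers, and the property concerns \emph{all} targets. Hardness proofs for training encode an instance in carefully chosen data, so they do not apply: here a reduction must also control every target that it did not intend.

\paragraph{Main contribution}
Our hardness gadget resembles the spurious valley construction of \citet[Theorem 6]{lin2020landscape}. In their example two hidden neurons overlap. A nonzero target entry forces one weight to be nonzero, a zero entry then forces a second weight to vanish, and a third entry can no longer be fitted. We use such a chain as a logic gate. Its useful feature is that it can be arranged so that an unintended target never makes the gate harder to satisfy. Table~\ref{table:res} compares our results with previous ones.

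\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \citet{le2023optimum} & This paper \\
\hline
Recognition, linear nets & Doubly exponential time & $\AER$-complete (Theorems \ref{thm:linear}, \ref{thm:ext}) \\
\hline
Recognition, ReLU nets & Necessary or sufficient conditions & Linear time (Theorem \ref{thm:relu}) \\
\hline
Size of a bad dataset, ReLU nets & $(3d_x4^p+1)^{d_x}$ & $2p+1$ (Theorem \ref{thm:relu}) \\
\hline
\end{tabular}
\caption{Recognizing the masks that always admit a minimizer. The ReLU rows concern one hidden layer of width $p$ with $d_x$ inputs.}
\label{table:res}
\end{table}

\begin{itemize}
\item For linear networks, deciding closedness is $\AER$-complete (Theorem~\ref{thm:linear}). Hence there is no polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, neither answer has short certificates in general.
\item The same holds at every depth. Moreover, there is a non-closed mask that factorizes every rational matrix exactly (Theorem~\ref{thm:ext}).
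\item For one-hidden-layer ReLU and leaky ReLU networks, we characterize the masks that admit a minimizer on every finite dataset (Theorem~\ref{thm:relu}). This gives the limiting probability that a random mask does so (Theorem~\ref{thm:random}), the subject of \cite[Question 3.2]{le2023optimum}.
\end{itemize}

\subsection{Related Work}

\paragraph{Existence of best approximations}
Low-rank tensor approximation is a well-known example of a problem without minimizers \cite{desilva2008}. \citet{lim2022best} studied the question for dense networks and gave a six-point dataset on which a ReLU network with two inputs, two hidden neurons and two outputs has no minimizer. The closest work to ours is \cite{le2023optimum}. It proves that closedness of the linear network is necessary for the ReLU network with the same mask to always have a minimizer, and that one-hidden-layer ReLU networks with scalar output always have one. We know of no earlier hardness result for recognizing closed masks.

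\paragraph{Sparse networks with a fixed mask}
\citet{lin2020landscape} showed that a sparse final layer can create spurious valleys. Their positive results and our gates have an observation in common: once one factor of a product is zero, the other can be changed freely. \citet{le2023spurious} proved that fixed-support factorization of a \emph{given} matrix is NP-hard. From that paper we take the idea of simulating unobserved entries by extra neurons. The chain described above is also the obstruction to $2\times2$ LU factorization, which is used in \cite{le2023spurious,le2023optimum}.

\paragraph{Complexity over the reals}
The class $\AER$ is studied in \cite{burgisser2009exotic,schaefer2024beyond}, where surjectivity problems for functions given by circuits or explicit polynomials are shown to be complete for it. Our upper bound uses tools from these works, namely an effective {\L}ojasiewicz inequality and repeated squaring. Encoding arithmetic by points and lines goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{mnev1988,shor1991}. Our new step is Lemma~\ref{lemma:promise}, which removes all assumptions on the target.

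\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:linear} treats linear networks and Section~\ref{sec:relu} treats ReLU networks. We conclude in Section~\ref{sec:conclusion}. Proofs omitted from the main text are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Vectors are bold, $\bm{1}$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

\paragraph{Problem setup}
A \emph{mask} is a pair $M=(M_2,M_1)$ with $M_2\in\{0,1\}^{d_y\times p}$ and $M_1\in\{0,1\}^{p\times d_x}$. Throughout, $U\in\R^{d_y\times p}$ and $W\in\R^{p\times d_x}$ vanish wherever $M_2$ and $M_1$ do, respectively. Their other entries are arbitrary. We write
\[
\LL(M)=\{UW\}\subseteq\R^{d_y\times d_x}.
\]
For a mask with $L$ layers, $\LL(M)$ is the set of products of $L$ masked matrices. For a non-linear activation $\sigma$ and data $X\in\R^{d_x\times n}$, $Y\in\R^{d_y\times n}$, the training problem is
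\begin{equation}\label{eq:loss}
\inf_{U,W,\bm b,\bm c}\ \frac12\left\|U\sigma(WX+\bm b\bm 1^\top)+\bm c\bm 1^\top-Y\right\|^2 .
\end{equation}
As in \cite{le2023optimum}, the biases $\bm b$ and $\bm c$ are not masked.

A nonempty subset of a Euclidean space contains a nearest point to every target if and only if it is closed. This motivates the following definition.

\begin{defn}[\textbf{Closed mask}]
A mask $M$ is closed if $\LL(M)$ is closed. Equivalently, $\inf_{A\in\LL(M)}\|A-Y\|^2$ is attained for every $Y$.
\end{defn}

\begin{defn}[\textbf{The class $\AER$}]
A decision problem belongs to $\AER$ if it reduces in polynomial time to deciding sentences $\forall\bm x\,\exists\bm z\ \varphi(\bm x,\bm z)$, where the variables are real and $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients.
\end{defn}

All reductions are many-one. We have $\mathrm{NP}\cup\mathrm{coNP}\subseteq\AER\subseteq\mathrm{PSPACE}$; see \cite{schaefer2024beyond}.

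\section{Sparse Linear Networks}\label{sec:linear}

Our main result says that a mask alone can express an arbitrary $\forall\exists$ statement about real numbers.

\begin{thm}\label{thm:linear}
Deciding whether a one-hidden-layer mask $M$ is closed is $\AER$-complete. The problem remains $\AER$-hard when $\LL(M)$ is promised to be dense in $\R^{d_y\times d_x}$, so that the question is whether the network represents every matrix.
\end{thm}

The proof is in Appendices~\ref{app:hard} and~\ref{app:upper}. For hardness, we first use three hidden neurons to encode a sentence as a configuration of points and lines. The universal variables are read from the target, and the existential variables are weights. This encoding is meaningful only if certain target entries are zero and the others are nonzero.

To remove this promise, we give the network a choice of modes. In one mode it must solve the configuration. In each other mode it must exhibit an entry at which the target breaks the promise. The choice is enforced by gates built from the equations
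\begin{equation}\label{eq:chain}
zt+rq=\alpha,\qquad hq=\beta,\qquad hg=\gamma,
\end{equation}
where $z$ is an existing weight, $t,r,q,h,g$ are new weights, and $\alpha,\beta,\gamma$ are target entries. If $z=0$ and $(\alpha,\beta,\gamma)=(1,0,1)$, there is no solution. This is the chain $\sigma(w_7)w_3\neq0$, $\sigma(w_8)w_3=0$, $\sigma(w_8)w_4\neq0$ in the example of \cite{lin2020landscape}. If $z\ne0$, there is a solution for \emph{every} $(\alpha,\beta,\gamma)$. Thus the gate tests $z\neq0$, and it needs no promise of its own.

\subsection{Extensions}

The construction also applies to deep networks, to general inputs and to some non-linear activations. The proof is in Appendix~\ref{app:ext}.

\begin{thm}\label{thm:ext}
The following statements hold.
\begin{enumerate}
\item[1)] Deciding whether an $L$-layer mask is closed is $\AER$-complete for every fixed $L\ge2$, and also when $L$ is part of the input.
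\item[2)] Deciding whether $\inf_{U,W}\|UWX-Y\|^2$ is attained for all datasets $(X,Y)$ is $\AER$-hard.
\item[3)] Let $\sigma(0)=0$ and let $\sigma(\R)$ contain a neighborhood of $0$. Deciding whether $\inf_{U,W}\|U\sigma(W)-Y\|^2$ is attained for all $Y$ is $\AER$-complete.
\item[4)] There is a one-hidden-layer mask $M$ that is not closed, although $\LL(M)$ contains every rational matrix.
\end{enumerate}
\end{thm}

Statement 3) concerns bias-free networks with $X=I$, the setting of the counterexample in \cite{lin2020landscape}. It covers Tanh, ELU and leaky ReLU with positive slope. Statement 4) shows that testing rational targets for the existence of a minimizer cannot establish that a mask is closed.

\section{Sparse ReLU Networks}\label{sec:relu}

We now consider Eq.~\eqref{eq:loss} with $\sigma(z)=\max(z,\lambda z)$ for a fixed $0\le\lambda<1$. Since closedness of the mask is necessary for ReLU networks to always have a minimizer \cite[Theorem 3.1]{le2023optimum}, one might expect this problem to be hard as well. In fact the requirement is so much stronger that it becomes easy to test.

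Let $G(M)$ be the bipartite graph whose vertices are the outputs and the hidden neurons that have at least one input connection. Its edges are the final-layer connections between these vertices. An isolated vertex counts as a star.

\begin{thm}\label{thm:relu}
The infimum in Eq.~\eqref{eq:loss} is attained for every finite dataset if and only if every connected component of $G(M)$ is a star. Otherwise there is a dataset with at most $2p+1$ collinear inputs on which the infimum is zero and is not attained.
\end{thm}

\begin{proof}
A hidden neuron without input connections is constant and can be absorbed into $\bm c$, so we discard such neurons.

Suppose that all components are stars, and fix $X$. The set of output matrices is a Cartesian product over the components that contain an output. We show that each factor is closed.

Consider a component with a single output; this case is \cite[Theorem 3.4]{le2023optimum}. By positive homogeneity of $\sigma$, its final-layer weights can be taken to be $\pm1$. Fix these signs and a weak sign for every pre-activation. The remaining parameters then range over a polyhedral cone on which the output is linear. Hence the factor is a finite union of polyhedral cones, and it is closed.

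Consider a component with a single hidden neuron. By the same argument, the feature vectors of this neuron form a finite union of polyhedral cones in $\R^n$. So their orthogonal projection $\mathcal H$ onto $\bm1^\perp$ is a closed cone. The factor equals
\[
\{\bm u\bm h^\top:\bm u\text{ arbitrary},\ \bm h\in\mathcal H\}+\{\bm c\bm1^\top:\bm c\text{ arbitrary}\},
\]
and the two summands lie in orthogonal subspaces. The first is closed: in a sequence with nonzero limit we may normalize $\|\bm h\|=1$, which bounds $\bm u$, and pass to a subsequence. Hence the factor is closed.

Conversely, suppose that some component is not a star. Being bipartite, it contains a path $o_1,k_1,o_2,k_2$ with outputs $o_1,o_2$ and hidden neurons $k_1,k_2$. Let $\mathcal A_i$ be the set of neighbors of $o_i$, and put
\[
r=|\mathcal A_1\cup\mathcal A_2|,\qquad \mathcal K=(\mathcal A_1\cup\mathcal A_2)\setminus\{k_1,k_2\}.
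\]
Choose a bijection $k\mapsto\tau_k$ from $\mathcal K$ to $\{3,5,\dots,2r-3\}$. The inputs are $t\bm1$ for the $2r+1$ integers $t$ with $-2\le t\le2r-2$. On them, the functions that a hidden neuron can compute are exactly $t\mapsto\sigma(at+b)$ with $a,b\in\R$.

For integer $t$, the value $s(t)=(\sigma(t+\epsilon)-\sigma(t-\epsilon))/\epsilon$ does not depend on $\epsilon\in(0,1)$. It equals $2\lambda$, $1+\lambda$ and $2$ for $t<0$, $t=0$ and $t>0$, respectively. Give $o_1$ and $o_2$ the targets
\[
y_1(t)=\sigma(t)+\sum_{k\in\mathcal K\cap\mathcal A_1}\sigma(t-\tau_k),\qquad
y_2(t)=s(t)+\sum_{k\in\mathcal K\cap\mathcal A_2}\sigma(t-\tau_k),
\]
and give every other output the target zero. Let $k_1$, $k_2$ and $k\in\mathcal K$ compute $\sigma(t+\epsilon)$, $\sigma(t-\epsilon)$ and $\sigma(t-\tau_k)$. Then $y_2$ is fitted exactly and $y_1$ up to an error of at most $\epsilon$ at each sample. Thus the infimum is zero.

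Suppose that some weights fit the data exactly, and let $h_k$ be the function computed by neuron $k$. Write $\Delta h(t)=h(t-1)-2h(t)+h(t+1)$ for integers $-1\le t\le2r-3$, and let $\bm e_t$ be the indicator of $t$. Then
\[
\frac{\Delta y_1}{1-\lambda}=\bm e_0+\sum_{k\in\mathcal K\cap\mathcal A_1}\bm e_{\tau_k},\qquad
\frac{\Delta y_2}{1-\lambda}=\bm e_{-1}-\bm e_1+\sum_{k\in\mathcal K\cap\mathcal A_2}\bm e_{\tau_k}.
\]
We have $\Delta h_k(t)\ne0$ only if $h_k$ has its kink in $(t-1,t+1)$. For each $k$ this happens for at most one odd $t$. On the other hand, each of the $r$ odd integers $-1,1,\dots,2r-3$ lies in the support of $\Delta y_1$ or $\Delta y_2$. Therefore each odd $t$ has exactly one neuron $k(t)\in\mathcal A_1\cup\mathcal A_2$ with $\Delta h_{k(t)}(t)\ne0$, and these exhaust $\mathcal A_1\cup\mathcal A_2$.

Since $\Delta y_1(\pm1)=0$, the weights from $k(-1)$ and $k(1)$ to $o_1$ are zero. All other neurons of $\mathcal A_1$ have their kinks in $(2,\infty)$. This gives $\Delta y_1(0)=0$, a contradiction.
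\end{proof}

\begin{remark}
For a mask that is not closed, \citet[Lemma 3.2]{le2023optimum} construct a bad ReLU dataset with at most $(3d_x4^p+1)^{d_x}$ samples, and they ask whether this number can be reduced. Theorem~\ref{thm:relu} shows that for one hidden layer $2p+1$ samples suffice whenever a bad dataset exists.
\end{remark}

\subsection{Random Masks}

The characterization locates the density at which random masks lose the guarantee. The proof is in Appendix~\ref{app:relu}.

\begin{thm}\label{thm:random}
Let $d_x=d_y=p$. Keep all connections independently, with probability $q_1\ge 2\ln p/p$ in the first layer and $q_2$ in the final layer. Suppose that $p^{4/3}q_2\to c\in[0,\infty]$ as $p\to\infty$. Then the probability that Eq.~\eqref{eq:loss} has a minimizer for every finite dataset tends to $\exp(-c^3)$.
\end{thm}

\subsection{Consequences for Pruning}

For ReLU networks with one hidden layer, the final layer alone determines whether a minimizer always exists, provided that each hidden neuron keeps an input. This parallels the finding of \cite{lin2020landscape} that the final layer is decisive for spurious valleys. The star condition rules out almost all sharing of features between outputs. For other masks, a guarantee must come from assumptions on the data or from regularization. For linear networks, Theorem~\ref{thm:linear} shows that every polynomial-time test misclassifies some masks, unless $\mathrm P=\mathrm{NP}$.

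\section{Conclusion}\label{sec:conclusion}

We have studied which masks guarantee that optimal weights exist. Recognizing them is $\AER$-complete for linear networks with at least two layers. For one-hidden-layer ReLU networks they are exactly the masks whose final layer is a disjoint union of stars. The question of \cite{le2023optimum} remains open for ReLU networks with more hidden layers. It would also be interesting to know the complexity of the linear problem when the masks have bounded degree.

\appendix

\section{Missing Proofs for Section~\ref{sec:linear}}

\subsection{Proof of Theorem~\ref{thm:linear}: Hardness}\label{app:hard}

It is convenient to prescribe only some entries of the product. A \emph{system} $\Sys$ consists of finitely many \emph{rows} and \emph{columns}, jointly called \emph{nodes}, a finite set $\Lambda(\nu)$ of \emph{labels} for each node $\nu$, and a set $E$ of \emph{observed} row--column pairs. It has a \emph{row weight} $u_{ik}$ for each row $i$ and $k\in\Lambda(i)$, and a \emph{column weight} $w_{kj}$ for each column $j$ and $k\in\Lambda(j)$. A \emph{solution} for a target $\bm y\in\R^E$ is a choice of weights with
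\[
\Phi_e:=\sum_{k\in\Lambda(i)\cap\Lambda(j)}u_{ik}w_{kj}=y_e\qquad\text{for all }e=(i,j)\in E.
\]

A system defines a mask $M(\Sys)$. The rows are the outputs and the columns are the inputs. Each label is a hidden neuron, connected to the nodes that carry it. For each unobserved pair we add a hidden neuron connected only to that row and that column. These neurons make the unobserved entries arbitrary, so
\begin{equation}\label{eq:mask}
\LL(M(\Sys))=\{Y:\text{ the restriction of $Y$ to $E$ has a solution in }\Sys\}.
\end{equation}

We begin with the gate of Eq.~\eqref{eq:chain}, extended to a disjunction.

\begin{lemma}\label{lemma:clause}
Let $z_1,\dots,z_\ell$ be weights of a system that belong to distinct nodes. One can add $O(\ell)$ nodes, labels and observed pairs, leaving the old equations unchanged, so that the new equations involve only $z_1,\dots,z_\ell$ and new weights, and the following hold.
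\begin{enumerate}
\item[a)] If some $z_j\ne0$, the new equations can be solved in the new weights for every choice of their targets.
\item[b)] There is a choice of their targets for which they have no solution with $z_1=\dots=z_\ell=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_j$ belong to node $\nu_j$ and label $k_j$. Create new labels $l_1,\dots,l_\ell$ and add $l_j$ to $\Lambda(\nu_j)$. Create a node $\nu_j'$ with labels $\{k_j,l_j\}$, which is a column if $\nu_j$ is a row and a row otherwise. Let $c_j$ be the column among $\nu_j,\nu_j'$. Create also a row $R$ and a column $C$, both with labels $\{l_1,\dots,l_\ell\}$. Observe the pairs $\{\nu_j,\nu_j'\}$, the pairs $(R,c_j)$, and $(R,C)$.

Since the $\nu_j$ are distinct, no two old nodes share a new label, so the old equations are unchanged. Also, $c_j$ shares only the label $l_j$ with $R$. The new equations are therefore
\[
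z_jt_j+r_jq_j=\alpha_j,\qquad h_jq_j=\beta_j\quad(j\in[\ell]),\qquad \sum_{j=1}^{\ell}h_jg_j=\gamma .
\]
Here $t_j$ is the weight of $k_j$ at $\nu'_j$. The weights $r_j,q_j,h_j,g_j$ are those of $l_j$ at the row among $\nu_j,\nu_j'$, at $c_j$, at $R$ and at $C$.

For a), say $z_1\neq0$. Take $(t_1,r_1,q_1,h_1,g_1)=(\alpha_1/z_1,0,\beta_1,1,\gamma)$, and take $(t_j,r_j,q_j,h_j,g_j)=(0,\alpha_j,1,\beta_j,0)$ for $j\ge2$.

For b), take $\alpha_j=1$, $\beta_j=0$ and $\gamma=1$. If all $z_j$ vanish, then all $q_j$ are nonzero. Hence all $h_j$ vanish, and the last equation fails.
\end{proof}

We call this operation \emph{adding the clause} $\{z_1,\dots,z_\ell\}$. Given a partition $E=E_0\sqcup E_1$, we call $\bm y\in\R^E$ \emph{admissible} if $y_e=0$ for all $e\in E_0$ and $y_e\ne0$ for all $e\in E_1$. The next lemma makes all other targets solvable.

\begin{lemma}\label{lemma:promise}
Given a system $\Sys$ with $E=E_0\sqcup E_1$, one can construct in polynomial time a system $\Sys'$, whose observed pairs include $E$, such that the following hold for every $\bm y\in\R^E$.
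\begin{enumerate}
\item[a)] Suppose that $\bm y$ has a solution in $\Sys$ with all row weights nonzero, or that $\bm y$ is not admissible. Then every target of $\Sys'$ extending $\bm y$ has a solution.
\item[b)] Suppose that $\bm y$ is admissible and has no solution in $\Sys$. Then some target of $\Sys'$ extending $\bm y$ has no solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of row weights of $\Sys$, and let $\Phi_e$ denote the polynomials of $\Sys$. We build $\Sys'$ in three steps.

First, for each $e\in E$, give its row and its column a new common label, with row weight $a_e$ and column weight $b_e$. The equation of $e$ becomes
\begin{equation}\label{eq:slack}
\Phi_e+a_eb_e=y_e .
\end{equation}

Second, call the elements of $\{*\}\cup E$ \emph{modes}. For each mode $\mu$, create a row with a single new label and weight $m_\mu$. For each weight $v\in\mathcal U\cup\{a_e\}_e\cup\{m_\mu\}_\mu$, create a column that carries only the label of $v$ and is observed only with the row of $v$. Denoting its weight by $\bar v$, we obtain the \emph{switch equation}
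\begin{equation}\label{eq:switch}
v\bar v=y_v .
\end{equation}

Third, define
\[
Z_*=\{\bar a_e:e\in E\},\qquad
Z_e=\{\bar u:u\in\mathcal U\}\cup
\begin{cases}\{a_e,b_e\},&e\in E_0,\\ \{\bar a_e\},&e\in E_1.\end{cases}
\]
One after another, add the clause consisting of all the $m_\mu$, and the clauses $\{\bar m_\mu,z\}$ for all modes $\mu$ and all $z\in Z_\mu$. Within each clause the weights belong to distinct nodes, so Lemma~\ref{lemma:clause} applies. Different clauses have disjoint sets of new weights.

We prove a). By Lemma~\ref{lemma:clause}~a), it suffices to solve Eqs.~\eqref{eq:slack} and~\eqref{eq:switch} so that each clause contains a nonzero weight. Whatever $y_v$ is, we may give one of $v,\bar v$ any nonzero value and then solve Eq.~\eqref{eq:switch} for the other. Below we prescribe exactly one weight of each switch in this way.

\textbf{Case 1.} Suppose that $\bm y$ has a solution in $\Sys$ with nonzero row weights. Keep this solution, and set $\bar a_e=1$ and $b_e=0$ for all $e$. Put $\mu=*$.

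\textbf{Case 2.} Suppose that admissibility fails at $e$. Set all column weights of $\Sys$ to zero, and set $\bar u=1$ for all $u\in\mathcal U$. Then every $\Phi_{e'}$ vanishes, whatever values the switches force on $\mathcal U$. Set $a_{e'}=1$ and $b_{e'}=y_{e'}$ for $e'\ne e$. If $e\in E_0$, then $y_e\neq0$, and we set $a_e=1$, $b_e=y_e$. If $e\in E_1$, then $y_e=0$, and we set $\bar a_e=1$, $b_e=0$. Put $\mu=e$.

In both cases Eq.~\eqref{eq:slack} holds and all weights in $Z_\mu$ are nonzero. Setting $m_\mu=1$ and $\bar m_{\mu'}=1$ for all $\mu'\ne\mu$ puts a nonzero weight in every clause.

We prove b). Extend $\bm y$ by $y_v=0$ for all switches, and by the targets of Lemma~\ref{lemma:clause}~b) for all clauses. In a solution, every clause contains a nonzero weight. So $m_\mu\ne0$ for some $\mu$. Then $\bar m_\mu=0$, and all weights in $Z_\mu$ are nonzero.

If $\mu=*$, all $a_e$ vanish and Eq.~\eqref{eq:slack} gives a solution in $\Sys$, contrary to the assumption. If $\mu=e$, all weights in $\mathcal U$ vanish, so $y_e=a_eb_e$. For $e\in E_0$ this product is nonzero. For $e\in E_1$ it is zero, because $\bar a_e\neq0$. Either way $\bm y$ is not admissible, a contradiction.
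\end{proof}

It remains to encode a sentence using admissible targets. We start from a standard complete problem.

\begin{lemma}[\cite{burgisser2009exotic}; Proposition 2.1 of \cite{schaefer2024beyond}]\label{lemma:complete}
Given an integer polynomial $f(\bm x,\bm z)$ of degree at most four, deciding $\forall\bm x\,\exists\bm z\ f(\bm x,\bm z)=0$ over the reals is $\AER$-complete.
\end{lemma}

Fix such an $f$ with $\bm x\in\R^d$. Let $\R_*=\R\setminus\{0\}$ and define
\[
\delta:\R_*^{2d}\to\R^d,\qquad \delta(\bm s)=(s_1^2-s_2^2,\dots,s_{2d-1}^2-s_{2d}^2).
\]
This map is onto. We call $\bm s\in\R_*^{2d}$ \emph{good} if $f(\delta(\bm s),\cdot)$ has a real zero. The sentence is true if and only if every $\bm s$ is good.

\begin{lemma}\label{lemma:arith}
One can construct in polynomial time a list $\Sigma$ of equations in variables $v_0,\dots,v_N$, each of the form $v_c=v_a+v_b$ or $v_c=v_av_b$, with the following property. Fix $v_0=1$ and $(v_1,\dots,v_{2d})=\bm s\in\R_*^{2d}$. If $\bm s$ is good, then $\Sigma$ has a real solution without zero coordinates. Otherwise $\Sigma$ has no real solution.
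\end{lemma}

\begin{proof}
Substitute $\bm x=\delta(\bm s)$, and likewise replace each coordinate of $\bm z$ by the difference of the squares of two new variables. After expanding, write the result as $f_+-f_-$, where $f_\pm$ are polynomials in the squares with nonnegative integer coefficients. Adding $1$ to both makes their constant terms positive. They have polynomial size because $\deg f\le4$.

Compute $f_+$ and $f_-$ step by step, with one new variable and one equation per step. First form the squares. Then use additions and multiplications of $v_0$, the squares and earlier results, obtaining the coefficients from their binary expansions. Finally add the equation $f_+=f_-\cdot v_0$ between the two results.

A solution of $\Sigma$ gives a zero of $f(\delta(\bm s),\cdot)$. Conversely, each coordinate of such a zero is a difference of squares of nonzero numbers, and then all computed values are positive.
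\end{proof}

\begin{lemma}\label{lemma:core}
One can construct in polynomial time a system $\Sys$ with $E=E_0\sqcup E_1$ and $E_0\ne\emptyset$, for which there is a map $\bm y\mapsto\bm s(\bm y)$ from the admissible targets onto $\R_*^{2d}$ with the following properties. If $\bm s(\bm y)$ is good, then $\bm y$ has a solution with all row weights nonzero. Otherwise $\bm y$ has no solution. If $\bm y$ is rational, so is $\bm s(\bm y)$.
\end{lemma}

\begin{proof}
We use three labels $0,1,2$. The nodes are listed below, where $0\le a\le N$ and $\varphi$ ranges over the equations of $\Sigma$.
\begin{center}
\begin{tabular}{|l|l||l|l|}
\hline
Column & Labels & Row & Labels\\
\hline
$P_a$ & $\{0,1,2\}$ & $V_a$ & $\{0,1\}$\\
$Q'_\varphi$ & $\{0,1,2\}$ & $H_a$ & $\{0,2\}$\\
$Q_\varphi$, $\varphi$ a product & $\{0,1,2\}$ & $G_\varphi$, $\varphi$ a product & $\{1,2\}$\\
$Q_\varphi$, $\varphi$ a sum & $\{0,2\}$ & $G_\varphi$, $\varphi$ a sum & $\{0,1,2\}$\\
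$D$ & $\{1,2\}$ & $T$ & $\{1,2\}$\\
$\kappa_k$, $k=1,2$ & $\{k\}$ & $\rho_k$, $k=0,1,2$ & $\{k\}$\\
\hline
\end{tabular}
\end{center}
We call the columns $P_a,Q_\varphi,Q'_\varphi$ \emph{points}, and the rows $V_a,H_a,G_\varphi,T$ \emph{lines}. The set $E_0$ consists of the following pairs.
\begin{itemize}
\item Each $P_a$ is paired with $V_a$, $H_a$ and $T$. Also, $D$ is paired with $T$.
\item For $\varphi$ of the form $v_c=v_a+v_b$ or $v_c=v_av_b$, the point $Q_\varphi$ is paired with $H_b$ and $G_\varphi$, and the point $Q'_\varphi$ with $V_a$, $H_c$ and $G_\varphi$.
\item If $\varphi$ is a product, $Q_\varphi$ is paired with $V_0$. If $\varphi$ is a sum, $D$ is paired with $G_\varphi$.
\end{itemize}
Let $F$ pair $\rho_0$ with all points, $\rho_1$ with $P_0$ and $D$, $\rho_2$ with $P_0$, $\kappa_1$ with all $V_a$, and $\kappa_2$ with all other lines. As a graph on the nodes, $F$ is a forest. Put $E_1=F\cup\{(\rho_1,P_a):a\in[2d]\}$.

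For $\bm s\in\R_*^{2d}$, let $\bm y^{\bm s}$ be the target equal to $0$ on $E_0$, to $1$ on $F$, and to $s_a$ at $(\rho_1,P_a)$. Multiplying all weights of a node by a nonzero number multiplies the entries at that node by the same number. Root each tree of $F$ and rescale the other nodes in order of their distance from the root. This turns any admissible $\bm y$ into some $\bm y^{\bm s}$, and we define $\bm s(\bm y)=\bm s$. The procedure uses only multiplications and divisions, and it fixes each $\bm y^{\bm s}$. It gives a bijection between solutions that preserves which weights vanish. So it suffices to treat $\bm y=\bm y^{\bm s}$.

Suppose that $\bm y^{\bm s}$ has a solution. The weight of each $\rho_k$ is nonzero. Dividing all row weights with label $k$ by it, and multiplying all column weights with label $k$ by it, we may assume that it equals $1$. Then each point has weights $(1,\xi,\eta)$, where $\xi=0$ if label $1$ is absent. We identify the point with $(\xi,\eta)\in\R^2$. The pairs in $E_1$ give $P_0=(1,1)$, and they show that $P_a$ has first coordinate $s_a$ for $a\in[2d]$.

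A line with weights $(u_0,u_1,u_2)$, absent weights being zero, defines the equation $u_0+u_1\xi+u_2\eta=0$. The columns $\kappa_1,\kappa_2$ force $u_1\neq0$ for each $V_a$ and $u_2\ne0$ for every other line. So $V_a$ is a vertical line, $H_a$ is a horizontal line, and $T$ and $G_\varphi$ are non-vertical lines. A point--line pair in $E_0$ says that the point lies on the line.

The line $T$ contains the origin and $P_0$, so it is $\eta=\xi$. Hence $P_a=(v_a,v_a)$ for some numbers $v_a$, with $v_0=1$ and $v_a=s_a$ for $a\in[2d]$. The lines $V_a$ and $H_a$ are $\xi=v_a$ and $\eta=v_a$. The pairs $(\rho_1,D)$ and $(T,D)$ force both weights of $D$ to equal $1$. For each equation $\varphi$ we have $Q'_\varphi=(v_a,v_c)$, and this point lies on $G_\varphi$.
\begin{itemize}
\item If $\varphi$ is a product, then $G_\varphi$ contains the origin and $Q_\varphi=(1,v_b)$. Thus $v_c=v_av_b$.
\item If $\varphi$ is a sum, then $G_\varphi$ contains $Q_\varphi=(0,v_b)$, and it has slope $1$ because it is paired with $D$. Thus $v_c=v_a+v_b$.
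\end{itemize}
By Lemma~\ref{lemma:arith}, $\bm s$ is good.

Conversely, let $\bm s$ be good and take a solution of $\Sigma$ without zero coordinates. Place the points as above, and set all weights of $D$, $\rho_k$ and $\kappa_k$ to $1$. Listing weights in increasing order of their labels, give $V_a$ and $H_a$ the weights $(-v_a,1)$, and give $T$ the weights $(-1,1)$. Give $G_\varphi$ the weights $(-v_b,1)$ for a product and $(-v_b,-1,1)$ for a sum. This is a solution with all row weights nonzero.
\end{proof}

Now we prove the hardness statement of Theorem~\ref{thm:linear}.

\begin{proof}
Given $f$, apply Lemma~\ref{lemma:promise} to the system of Lemma~\ref{lemma:core}, and let $M=M(\Sys')$. This takes polynomial time. By Eq.~\eqref{eq:mask} and Lemma~\ref{lemma:promise}~a), $\LL(M)$ contains every matrix with a nonzero entry in $E_0$. Hence $\LL(M)$ is dense.

If the sentence is true, every $\bm s$ is good. Then Lemma~\ref{lemma:promise}~a) applies to every $\bm y$, and $\LL(M)=\R^{d_y\times d_x}$. If the sentence is false, some admissible $\bm y$ has no solution in $\Sys$. By Lemma~\ref{lemma:promise}~b), $\LL(M)$ is then a proper dense subset, so it is not closed. Lemma~\ref{lemma:complete} completes the proof.
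\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}: Membership}\label{app:upper}

The direct formula for closedness has three quantifier blocks. We remove one of them by exhausting the complement of $\LL(M)$ with compact sets. We use effective quantifier elimination in the following form.

\begin{lemma}[Consequence of Theorem 14.16 of \cite{basu2006}]\label{lemma:qe}
There is a polynomial $\chi$ with the following property. Every prenex formula over the reals of length $\ell$, with at most three quantifier blocks and with integer polynomials of degree at most four, is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit sizes at most $2^{\chi(\ell)}$.
\end{lemma}

A nonzero root of a nonzero integer polynomial with coefficients of bit size at most $\tau$ has absolute value greater than $2^{-\tau}$. Hence Lemma~\ref{lemma:qe} gives:
\begin{itemize}
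\item[$(\star)$] If such a formula has one free variable and holds for all sufficiently small positive values of it, then it holds at $2^{-2^{\chi(\ell)+1}}$.
\end{itemize}
This number is defined by $\chi(\ell)+1$ squarings of $1/2$.

Now we prove membership in $\AER$, for masks of any depth.

\begin{proof}
Let $\bm\theta$ list the unmasked weights and the entries of all partial products of the layers. The consistent vectors $\bm\theta$ form a closed set $\mathcal V$ that contains $\bm0$ and is defined by polynomially many equations of degree at most two. We have $\LL:=\LL(M)=\pi(\mathcal V)$ for a coordinate projection $\pi$. For a matrix $A\notin\LL$ and $r\ge0$, put
\[
m_A(r)=\min\{\|\pi(\bm\theta)-A\|^2:\bm\theta\in\mathcal V,\ \|\bm\theta\|^2\le r\}>0.
\]
The condition $t\le m_A(r)$ is given by a universal formula in $(A,r,t)$. By Lemma~\ref{lemma:qe}, it is described by finitely many polynomials of degree at most $B=2^k$, where $k$ is polynomial in the size of $M$.

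Fix $A\notin\LL$. The truth value of the formula changes at $t=m_A(r)$. So $m_A(r)$ is a root of one of these polynomials that is not identically zero in $t$. Its coefficients come from a finite list of polynomials in $r$ of degree at most $B$. For some $C$ depending on $A$ and all large $r$, each nonzero coefficient has absolute value between $1/C$ and $Cr^B$. Cauchy's bound gives $m_A(r)\ge1/(1+C^2r^B)$ for large $r$. Since $m_A$ is positive and non-increasing, $(1+r)^Bm_A(r)$ is bounded away from zero on $r\ge0$.

For $c>0$ define
\[
\mathcal C_c=\left\{A:\ c\|A\|^2\le1\ \text{ and }\ (1+\|\bm\theta\|^2)^B\,\|\pi(\bm\theta)-A\|^2\ge c\ \text{ for all }\bm\theta\in\mathcal V\right\}.
\]
These sets are compact, are disjoint from $\LL$, and grow as $c$ decreases. By the previous paragraph their union is the complement of $\LL$. Consider
\[
\Psi(c,\epsilon):\qquad \exists A\in\mathcal C_c\ \ \exists\bm\theta'\in\mathcal V:\ \ \|\pi(\bm\theta')-A\|^2\le\epsilon .
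\]
The $B$-th power is computed by $k$ squarings with universally quantified variables. So $\Psi$ is an $\exists\forall$ formula of polynomial length and degree at most three.

Let $c_0$ be the number in $(\star)$ for the formula $\forall\epsilon>0\ \Psi(c,\epsilon)$. Defining $c_0$ by repeated squaring with existential variables, $\Psi(c_0,\epsilon)$ is again an $\exists\forall$ formula of polynomial length. Let $\epsilon_0$ be the number in $(\star)$ for $\neg\Psi(c_0,\epsilon)$.

If $\LL$ is not closed, some point of its closure lies in $\mathcal C_c$ for all small $c$. By $(\star)$, $\Psi(c_0,\epsilon)$ holds for all $\epsilon>0$, and in particular for $\epsilon_0$. If $\LL$ is closed, the compact set $\mathcal C_{c_0}$ is empty or has positive distance from $\LL$. Then $\neg\Psi(c_0,\epsilon)$ holds for all small $\epsilon$, and by $(\star)$ it holds for $\epsilon_0$.

Thus $\LL$ is closed if and only if $\neg\Psi(c_0,\epsilon_0)$ holds. This is a $\forall\exists$ sentence computable in polynomial time.
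\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

\begin{proof}
\begin{enumerate}
\item[1)] Membership was proved for all depths in Appendix~\ref{app:upper}. For hardness, insert $L-2$ layers with diagonal masks between $W$ and $U$. This does not change $\LL(M)$, because diagonal factors can be absorbed into $U$.
\item[2)] Use the masks of Appendix~\ref{app:hard}. If $\LL(M)$ is the whole space, the problem is linear regression and always has a minimizer. Otherwise it has none for $X=I$ and $Y\notin\LL(M)$.
\item[3)] It suffices to show that $\{U\sigma(W)\}=\LL(M)$. Since $\sigma(0)=0$, the matrix $\sigma(W)$ respects the mask. Conversely, $UW=(U/\epsilon)(\epsilon W)$, and for small $\epsilon>0$ we have $\epsilon W=\sigma(W')$ for some $W'$ that respects the mask.
\item[4)] Apply the construction to $f(x,z)=(x^2-2)z-1$. The sentence fails at $x=\sqrt2$, so $M$ is not closed. Let $Y$ be rational and let $\bm y$ be its restriction to the set $E$ of Lemma~\ref{lemma:core}. If $\bm y$ is admissible, then $\delta(\bm s(\bm y))$ is rational, so $\bm s(\bm y)$ is good. Hence Lemma~\ref{lemma:promise}~a) applies whether or not $\bm y$ is admissible, and $Y\in\LL(M)$.
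\end{enumerate}
\end{proof}

\section{Missing Proofs for Section~\ref{sec:relu}}\label{app:relu}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
The probability that some hidden neuron has no input connection is at most $p(1-q_1)^p\le1/p$. By Theorem~\ref{thm:relu}, it suffices to find the limit of the probability $P$ that the final layer contains no path with three edges.

Let $c<\infty$. The complete bipartite graph has $K=p^2(p-1)^2$ such paths, and $Kq_2^3\to c^3$. The Harris and Janson inequalities \cite[Chapter 8]{alon2016} give
\[
(1-q_2^3)^K\le P\le\exp(-Kq_2^3+\Gamma),
\]
where $\Gamma$ is the sum, over ordered pairs of distinct paths that share an edge, of the probability that both are present. The union of such a pair is connected, has $e\in\{4,5\}$ edges, and has at most $e+1$ vertices. Hence $\Gamma=O(p^5q_2^4+p^6q_2^5)\to0$, and $P\to\exp(-c^3)$. The case $c=\infty$ follows because $P$ is non-increasing in $q_2$.
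\end{proof}

\end{document}
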